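# Nearly i.i.d. accuracy of the approximate regenerative block bootstrap with an overfitted transition density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate regenerative block bootstrap (ARBB) cuts a Harris chain at times drawn with the help of an estimated transition density. Existing theory asks for an accurate estimate, and existing second-order theory computes it from separate data. We show that, for chains on an interval, the opposite choices give nearly the accuracy of the i.i.d. bootstrap. Let the transition density be positive and Lipschitz, and estimate it from the same trajectory by a histogram with $k\times k$ cells, where $k=\lceil n^\gamma\rceil$ and $\gamma<1/2$. Then the studentized ARBB has error at most $k^{-2}$, up to logarithms, for every initial distribution. A barely consistent estimator therefore yields the rate $n^{-1+\varepsilon}$. If the histogram is computed from an independent trajectory and $\gamma>1/4$, the error is in general of exact order $k^2/n$.

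**MSC:** Primary 62G09; secondary 62G20, 60J05.

**Keywords:** Bootstrap, Markov chains, Nummelin splitting, Edgeworth expansion, histogram, sample splitting.

## 1. Introduction

For independent data, the bootstrap of Efron (1979) approximates the law of a studentized mean with error $O_{\mathbb P}(n^{-1})$; see Hall (1992). Part of this accuracy is lost under dependence. For the moving block bootstrap, Götze and Künsch (1996) obtained an error close to $n^{-3/4}$. For Markov chains, Horowitz (2003) approached $n^{-1}$ by simulating from a kernel estimate of the transition density, which has to be very smooth.

Regeneration offers another route. Datta and McCormick (1993) resampled the cycles between visits to an atom. Bertail and Clémençon (2004, 2006) showed that a modification of this scheme has error $O_{\mathbb P}(n^{-1})$. A general Harris chain has no atom, and the regeneration times of Nummelin (1978) depend on the unknown transition density $p$. The ARBB of Bertail and Clémençon (2006) substitutes an estimator $p_n$. They proved second-order correctness in the stationary, unstudentized case. Their argument estimates $p$ on a separate part of the trajectory, and their bound deteriorates with the error of $p_n$. Ciołek (2016) studied the ARBB uniformly over classes of functions. She assumed that the squared uniform error of $p_n$ has the optimal order $(\log n/n)^{s/(s+1)}$ for smoothness $s$.

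These works treat the estimated regeneration times as noisy copies of the true ones. This leaves a question that does not seem to have been asked: *does the ARBB benefit from an accurate estimate of $p$, and is it harmed by using the same data twice?*

For chains on an interval with a positive Lipschitz density, we find that one should overfit and reuse the data. Take a histogram with $k\times k$ cells, where $k$ is almost $\sqrt n$. Its pointwise noise has order $k/\sqrt n$, so it is barely consistent. Nevertheless, the studentized ARBB has error $k^{-2}$ up to logarithms, without stationarity (Theorem 4.1). If the same histogram is computed from independent data, the error is in general of order $k^2/n$ (Theorem 5.1). To our knowledge, Theorem 4.1 is the first second-order result for the studentized ARBB computed from a single, unsplit trajectory.

The proof rests on two cancellations. First, each transition is counted in its own histogram cell, and this removes the bias of $1/p_n$ to every order in $k^2/n$. Second, the procedure remains nearly unbiased when the chain is exponentially tilted. This forces its variance estimator to have the correct covariance with the sample mean.

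The first effect is related to the advantage of estimated over true weights in Rosenbaum (1987), Hirano, Imbens and Ridder (2003) and Delyon and Portier (2016). We also use the spectral method of Nagaev (1957), and conditioning arguments for characteristic functions of the kind used by Bickel, Götze and van Zwet (1986).

Section 2 gives the assumptions and some standard tools. Section 3 describes the algorithm and establishes the two cancellations. Section 4 contains the main theorem, and Section 5 treats an independent pilot sample. An expansion for renewal sums is proved in the Appendix.

## 2. Preliminaries

Let $X=(X_t)_{t\ge0}$ be a Markov chain on $[0,1]$ with transition density $p$ and arbitrary initial law. We observe $X_1,\dots,X_{n+1}$. Fix a closed interval $S\subset[0,1]$ of length $|S|>0$, numbers $\delta>0$ and $s\in(0,1]$, and a function $f$. We assume the following throughout.

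$\mathcal H_1$. The density $p$ is positive and $s$-Hölder on $[0,1]^2$, and $p>\delta/|S|$ on $S^2$.

$\mathcal H_2$. The function $f$ is $s$-Hölder, and $\limsup_{|u|\to\infty}\big|\int_Se^{iuf(x)}dx\big|<|S|$.

Condition $\mathcal H_2$ holds for every $C^1$ function that is not constant on $S$. Let $\mu$ be the invariant law and $\pi$ its density. We write $\mu(a_1,\dots,a_j)$ for the stationary probability of visiting the sets $a_1,\dots,a_j$ consecutively. Without loss of generality $\mu(f)=0$. Put
$$W=n^{-1/2}\sum_{t=1}^nf(X_t),\qquad m=\lceil\log^2n\rceil .$$

Positive constants $c,C$ do not depend on $n$. We write $\tilde O(a_n)$ for a quantity bounded in modulus by $Ca_n\log^Cn$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For a set of times $D$, let $X_D=(X_t)_{t\in D}$.

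We use three facts repeatedly.

**(P1)** The conditional density of one observation, given any of the others, lies in $[c,C]$. Hence the chain mixes exponentially fast, also conditionally on any $X_D$. The $j$-step densities satisfy $p^{(j)}(x,y)=\pi(y)+O(e^{-cj})$.

**(P2)** If a function $F$ of the observations changes by at most $b$ when one of them is changed, then $\mathbb P(|F-\mathbb EF|>u)\le2e^{-cu^2/(nb^2)}$. This is the bounded differences inequality for uniformly ergodic chains (Paulin, 2015). It also applies when i.i.d. marks are attached to the observations.

**(P3)** If $\xi$ has density at least $c$ on $S\setminus K$, and $K$ has sufficiently small Lebesgue measure, then $|\mathbb Ee^{iuf(\xi)}|\le1-c'\min(u^2,1)$.

To see (P3), consider $1-\cos u(f(x)-f(y))$. By $\mathcal H_2$ its integral over $S^2$ is at least $c\min(u^2,1)$. Removing $K$ from both variables costs at most $C|K|\min(u^2,1)$.

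### 2.1. The splitting technique

Let $U_1,U_2,\dots$ be i.i.d. uniform variables on $[0,1]$, independent of $X$. Set
$$r(x,y)=\frac{\delta\,\mathbb I\{(x,y)\in S^2\}}{|S|\,p(x,y)},\qquad r_t=r(X_t,X_{t+1}),\qquad Y_t=\mathbb I\{U_t\le r_t\}.$$
Cut the trajectory between $t$ and $t+1$ whenever $Y_t=1$. This is Nummelin's construction. The blocks between cuts are i.i.d., and each starts from the uniform law on $S$. Let $\ell$ be the length of a block and $Z$ the sum of $f$ over it. Then $\ell$ has an exponential tail and $\mathbb EZ=0$. Define
$$\sigma^2=\frac{\mathbb EZ^2}{\mathbb E\ell},\qquad \beta=\frac{\mathbb EZ\ell}{\mathbb E\ell},\qquad w=\frac{\mathbb EZ^3}{\mathbb E\ell},\qquad\kappa=w-3\sigma^2\beta .\tag{2.1}$$
We have $\sigma>0$, because blocks of length one occur with positive probability and $f$ is not constant on $S$.

### 2.2. Exponential tilting

Consider the operator with kernel $e^{\theta f(x)}p(x,y)$ on bounded functions. For complex $\theta$ near zero it has a simple leading eigenvalue $e^{\Lambda(\theta)}$, with $\Lambda$ analytic, and an eigenfunction $R_\theta=1+O(\theta)$. Its $j$-th power has norm at most $C|e^{j\Lambda(\theta)}|$ (Nagaev, 1957).

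For small real $\theta$, stop the martingale $R_\theta(X_{t+1})\exp\{\theta\sum_{u\le t}f(X_u)-t\Lambda(\theta)\}$ at the first cut, with $X_1$ uniform on $S$. This gives the identity $\mathbb Ee^{\theta Z-\Lambda(\theta)\ell}=1$ of Ney and Nummelin (1987). Differentiating it yields
$$\Lambda'(0)=0,\qquad\Lambda''(0)=\sigma^2,\qquad\Lambda'''(0)=\kappa.\tag{2.2}$$
The tilted transition density
$$p_\theta(x,y)=e^{\theta f(x)-\Lambda(\theta)}p(x,y)R_\theta(y)/R_\theta(x)$$
equals $p+O(\theta)$ and satisfies $\mathcal H_1$ with uniform constants. Under $p_\theta$, the function $f$ has stationary mean $\Lambda'(\theta)$ and asymptotic variance $\Lambda''(\theta)$.

**Lemma 2.1.** *If $D\subset\{1,\dots,n+1\}$ has $\tilde O(1)$ elements and $z=\tilde O(1)$ is complex, then uniformly in $X_D$,*
$$\mathbb E[e^{zW}\mid X_D]=e^{n\Lambda(z/\sqrt n)}\big\{1+z\,\mathbb E[W\mid X_D]+\tilde O(n^{-1})\big\},$$
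*and $\mathbb E[W\mid X_D]=\tilde O(n^{-1/2})$.*

*Proof.* By averaging, we may assume that $D$ contains $1$ and $n+1$. Put $\theta=z/\sqrt n$. The left side is a product over the gaps between consecutive elements of $D$. A gap of length $j$ contributes the $j$-th iterate of the kernel $e^{\theta f}p$ divided by $p^{(j)}$. After division by $e^{j\Lambda(\theta)}$, this factor is analytic and uniformly bounded in a fixed disc. It is therefore $1+a\theta+O(\theta^2)$ with $|a|\le C$. Multiply the factors, and identify the linear term by differentiating at zero. ∎

## 3. The bootstrap with an estimated transition density

### 3.1. ARBB method

Fix $0<\gamma<1/2$ and put
$$k=\lceil n^\gamma\rceil,\qquad\rho_n=k^{-2s}.$$
Note that $n^{-1}\le k^{-2}\le\rho_n$ for large $n$. Divide $S$ into $k$ equal *bins*, and call a product of two bins a *cell*. Let $N(a)$ count the $1\le t\le n$ with $X_t\in a$, and let $N(a,a')$ count those with $(X_t,X_{t+1})\in a\times a'$.

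The histogram estimate of $p$ on $a\times a'$ is $kN(a,a')/(|S|N(a))$, which we truncate below at $\delta/|S|$. The resulting cutting probabilities are
$$\hat r_t=\min\Big\{1,\frac{\delta N(a)}{kN(a,a')}\Big\}\qquad\text{if }(X_t,X_{t+1})\in a\times a',$$
and $\hat r_t=0$ if $(X_t,X_{t+1})\notin S^2$.

**Algorithm 3.1** (Bertail and Clémençon, 2006).

1. Cut the trajectory after each $t\le n$ for which $\hat Y_t=\mathbb I\{U_t\le\hat r_t\}$ equals one. Discard the first and last pieces. Let $\hat B_j$ be the remaining blocks, with lengths $l(\hat B_j)$, sums $f(\hat B_j)$ and total length $\hat n$.
2. Compute
$$\hat\mu_n=\frac1{\hat n}\sum_jf(\hat B_j),\qquad\hat\sigma_n^2=\frac1{\hat n}\sum_j\{f(\hat B_j)-\hat\mu_nl(\hat B_j)\}^2.$$
3. Draw blocks uniformly with replacement until their total length exceeds $n$, and discard the last one. Compute $n^*,\mu_n^*,\sigma_n^*$ from these blocks in the same way.
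4. Approximate the law of $T_n=\sqrt{\hat n}\,(\hat\mu_n-\mu(f))/\hat\sigma_n$ by that of $T_n^*=\sqrt{n^*}(\mu_n^*-\hat\mu_n)/\sigma_n^*$ under $\mathbb P^*$, the conditional probability given the blocks.

A statistic is set to zero when it is undefined.

The population version of $\hat r_t$ is $\bar r_t=\delta\mu(a)/(k\mu(a,a'))$ on $a\times a'$, and $\bar r_t=0$ outside $S^2$. It is the average of $r$ over the cell under the stationary law of a transition.

Split the time axis into $m$ residue classes. By (P1), each class is within negligible total variation of an i.i.d. sample, apart from its first term. Bernstein's inequality then gives, w.o.p. and for all bins,
$$\frac{N(a)}{n\mu(a)}=1+\tilde O\Big(\frac k{\sqrt n}\Big),\qquad\frac{N(a,a')}{n\mu(a,a')}=1+\tilde O\Big(\frac k{\sqrt n}\Big).\tag{3.1}$$
In particular, the truncation is inactive w.o.p.

Call $t$ a *sure cut* if $(X_t,X_{t+1})\in S^2$ and $U_t\le\frac12\min_{S^2}r$. W.o.p., every sure cut has $Y_t=\hat Y_t=1$, and any $m$ consecutive times contain a sure cut. Thus all blocks have length at most $m$, w.o.p.

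### 3.2. Preliminary results for the pseudo-regeneration times

Let $D\subset\{1,\dots,n+1\}$ have $\tilde O(1)$ elements, and let $D'=\{t:t,t+1\in D\}$. A function $\eta(X_D,y)$, with $y\in\{0,1\}^{D'}$, is *local* if it is bounded by $\tilde O(1)$ and is $s$-Hölder in each coordinate of $X_D$ with constant $\tilde O(1)$. Write $\hat\eta=\eta(X_D,\hat Y_{D'})$.

Part (a) below is the first cancellation. The noise level $k/\sqrt n$ does not appear in it.

**Proposition 3.2.** *Let $\eta$ be local.*

(a) $\mathbb E\hat\eta=\mathbb E\eta(X_D,Y_{D'})+\tilde O(\rho_n)$. *This also holds, uniformly for small real $\theta$, for the chain with transition density $p_\theta$ and the same law of $X_1$, with $Y$ defined from $p_\theta$.*

(b) *For $z=1$, and for purely imaginary $z=\tilde O(1)$,*
$$\mathbb E[\hat\eta e^{zW}]=e^{n\Lambda(z/\sqrt n)}\{\mathbb E\hat\eta+z\,\mathbb E[\hat\eta W]\}+\tilde O(n^{-1}).$$

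*Proof.* **Step 1: expansion, and proof of (b).** Extend $\eta$ to $y\in[0,1]^{D'}$ so that it is affine in each $y_t$. Then $\mathbb E[\hat\eta\mid X]=\eta(X_D,\hat r)$, and the mixed derivatives satisfy $|\partial_I\eta|\le2^{|I|}\sup|\eta|$. Since $k/\sqrt n$ is polynomially small, (3.1) gives a constant $J$ such that w.o.p.
$$\mathbb E[\hat\eta\mid X]=\sum_{I\subset D',\,|I|\le J}\partial_I\eta(X_D,\bar r)\prod_{t\in I}(\hat r_t-\bar r_t)+O(n^{-1}).\tag{3.2}$$

W.o.p., $\hat r_t/\bar r_t$ is the ratio of the two normalized counts in (3.1). Replace this ratio by a Taylor polynomial of sufficiently high fixed degree. We obtain a polynomial $H$ in normalized counts, with $\tilde O(1)$ terms and coefficients of size $\tilde O(1)$ that depend on $X_D$. It satisfies $\mathbb E[\hat\eta\mid X]=H+O(n^{-1})$ w.o.p., and it is always bounded by a power of $n$.

Writing the counts as sums of indicators gives $H=\sum_\iota H_\iota$. Each $H_\iota$ depends on $\tilde O(1)$ observations, and $\sum_\iota\mathbb E|H_\iota|=\tilde O(1)$ by (3.1). Apply Lemma 2.1 to each $H_\iota$ and add. The approximation errors contribute $\tilde O(n^{-1})$ because $\mathbb Ee^{2|W|}=O(1)$. This proves (b).

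**Step 2: a solvable model.** Fix a nonempty $I\subset D'$ with $|I|\le J$. We work on the event that $(X_t,X_{t+1})\in S^2$ for all $t\in I$, since otherwise the corresponding term of (3.2) vanishes. We claim that on this event
$$\mathbb E\Big[\prod_{t\in I}\frac{\hat r_t}{\bar r_t}\,\Big|\,X_D\Big]=1+\text{an error of }L^1\text{ norm }\tilde O(k^{-1-s}).\tag{3.3}$$

Condition on $X_D$, and let $a_t$ be the bin of $X_t$. For $t\in I$, put $\omega_t=n\mu(a_t)$, $\lambda_t=n\mu(a_t,a_{t+1})$ and
$$B_t=\#\{u\le n:\ u\notin D,\ X_u\in a_t\},$$
$$A_t=\#\{u\le n:\ u,u+1\notin D,\ (X_u,X_{u+1})\in a_t\times a_{t+1}\}.$$
Suppose first that no two points of $X_D$ share a bin. Then the product in (3.3) equals, w.o.p.,
$$\Pi(A,B)=\prod_{t\in I}\frac{\lambda_t}{\omega_t}\,\frac{1+B_t}{1+A_t}.$$
The added ones are the contribution of the transition at $t$ itself.

We compare $(A,B)$ with variables $(A^0,B^0)$, generated in increasing order of $t\in I$ by
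$$B_t^0=A_{t-1}^0+\mathrm{Poisson}(\omega_t-\lambda_{t-1}),\qquad A_t^0\sim\mathrm{Binomial}(B_t^0,\lambda_t/\omega_t).$$
Here $A^0_{t-1}=\lambda_{t-1}=0$ if $t-1\notin I$. These variables count Poisson particles that move independently from $t$ to $t+1$ with probability $\lambda_t/\omega_t$. In particular, $B_t^0$ is Poisson with mean $\omega_t$.

If $A$ is binomial with parameters $B$ and $q$, then
$$\mathbb E\,\frac{q(1+B)}{1+A}=1-(1-q)^{B+1}$$
(Chao and Strawderman, 1972). Apply this successively, starting from the largest $t$. Since $\mathbb E(1-\lambda_t/\omega_t)^{B_t^0}=e^{-\lambda_t}$, we find that $\mathbb E\Pi(A^0,B^0)-1$ is negligible.

In both models, $\Pi$ is w.o.p. within $O(n^{-1})$ of the same polynomial in the normalized counts $A_t/\lambda_t$ and $B_t/\omega_t$. This polynomial has bounded degree and bounded coefficients. It therefore suffices to compare the joint cumulants of the normalized counts up to a fixed order.

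**Step 3: comparison of cumulants.** By (P1), the conditional means of the normalized counts are $1+\tilde O(n^{-1})$.

Say that $B_t$ has support $\{t\}$ and $A_t$ has support $\{t,t+1\}$. A count whose support has size $j$ is a sum of indicators of events that prescribe the bins at $j$ consecutive times. Each such event has probability $O(k^{-j})$, and the normalizing factor has order $nk^{-j}\ge1$.

A joint cumulant of order $q\ge2$ is a sum of cumulants of $q$-tuples of these indicators. Let the events be $F_1,\dots,F_q$, of sizes $j_1,\dots,j_q$. By (P1), the tuples whose times have a gap longer than $m$ make a negligible total contribution. There remain $\tilde O(n)$ tuples.

The cumulant of a tuple is $\mathbb P(\bigcap F_i\mid X_D)$ plus a bounded linear combination of products of at least two such probabilities. Each product is $O(k^{-j_i-j_{i'}})$ for some $i\ne i'$. After summation and normalization, the products contribute $\tilde O(n^{-1})$. By (P1), the same holds for $\mathbb P(\bigcap F_i\mid X_D)$ whenever two of the events concern disjoint sets of times.

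In the remaining tuples all events share a time, because pairwise intersecting intervals have a common point. Since the bins are distinct, these events are compatible only if their time sets are obtained from the supports by one common shift. Up to $\tilde O(n^{-1})$, the normalized cumulant is therefore:

- zero, if the supports have no common point;
- $n\mu(a_v,\dots,a_{v'})$ divided by the normalizing factors, if the supports have a common point and union $\{v,\dots,v'\}$.

In the Poisson model, a joint cumulant is the mean number of particles counted by all the variables concerned. If two supports are disjoint, this mean is $O(nk^{-j_i-j_{i'}})$, which is $O(n^{-1})$ after normalization. Otherwise it is $\omega_v$, $\lambda_v$ or $\lambda_v\lambda_{v+1}/\omega_{v+1}$, according as the union has one, two or three points. The first two values agree with those of the chain. For the third, $\mathcal H_1$ gives
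$$n\mu(a_v,a_{v+1},a_{v+2})=\frac{\lambda_v\lambda_{v+1}}{\omega_{v+1}}+O(nk^{-3-s}).$$
The normalizing factors then include $\lambda_v\lambda_{v+1}$, so the discrepancy is $O(k^{1-s}/n)=O(k^{-1-s})$. This proves (3.3) when the bins are distinct.

We also need a cruder estimate that holds for distinct cells, whether or not they share bins:
$$\begin{gathered}\text{up to }\tilde O(k/n),\text{ all normalized cumulants of order }q\ge2\text{ vanish,}\\ \text{except that of a single }A_t/\lambda_t,\text{ which equals }\lambda_t^{1-q}.\end{gathered}\tag{3.4}$$
Indeed, consider the $O(n)$ tuples whose events share a time. If they contain an event of size one, its normalizing factor makes their contribution $O(k/n)$. If they contain two events of size two at different positions, they contribute $O(nk^{-3}/(nk^{-2})^2)=O(k/n)$. Only repetitions of a single transition remain. Estimate (3.4) also holds in the Poisson model.

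Now suppose that exactly one pair of points of $X_D$ shares a bin. This has probability $\tilde O(k^{-1})$, and the cells of the transitions in $D'$ are still distinct. Except with conditional probability $\tilde O(k^{-1})$, no transition entering or leaving $D$ falls in one of these cells. The product in (3.3) is then $\Pi(A,B)+O(k/n)$, w.o.p. By (3.4), its conditional expectation is $1+\tilde O(k^{-1})$, up to an error of negligible $L^1$ norm.

All other configurations of $X_D$ have total probability $\tilde O(k^{-2})$, and the product in (3.3) is always bounded. This completes the proof of (3.3).

**Step 4: the smoothing bias.** Expand the products in (3.2) and apply (3.3). This gives
$$\mathbb E\hat\eta=\mathbb E\eta(X_D,\bar r)+\tilde O(k^{-1-s}).$$
Since $|\bar r_t-r_t|\le Ck^{-s}$, we also have
$$\eta(X_D,\bar r)-\eta(X_D,r)=\sum_{t\in D'}\partial_t\eta(X_D,r)(\bar r_t-r_t)+\tilde O(k^{-2s}).$$
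In the term indexed by $t$, condition on the coordinates of $X_D$ other than $(X_t,X_{t+1})=(x,y)$. Multiply $\partial_t\eta(X_D,r)$ by the conditional density of $(x,y)$, and divide by $\pi(x)p(x,y)$. The resulting function varies by $\tilde O(k^{-s})$ on each cell. On each cell, $\bar r-r$ integrates to zero against $\pi(x)p(x,y)$. Hence the term has expectation $\tilde O(k^{-2s})$, and (a) follows.

The proof of (a) used only the bounds in $\mathcal H_1$ and the fact that $X_1$ has a positive Hölder density. It therefore applies uniformly to $p_\theta$. ∎

We next express the block statistics through local functions. For $m<t\le n-m$, let $\hat Z_t$ be the sum of $f(X_u)$ over those $u\in[t-m,t+m]$ that are not separated from $t$ by a cut of $\hat Y$. Summing over these $t$, put
$$\hat v=\frac1n\sum_tf(X_t)\hat Z_t,\qquad\hat\beta=\frac1n\sum_t\hat Z_t,\qquad\hat w=\frac1n\sum_tf(X_t)\hat Z_t^2 .$$
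W.o.p., and up to $\tilde O(n^{-1})$, these equal $n^{-1}\sum_jf(\hat B_j)^2$, $n^{-1}\sum_jf(\hat B_j)l(\hat B_j)$ and $n^{-1}\sum_jf(\hat B_j)^3$.

Let $\Gamma$ be the sum of $f(X_u)$ over the discarded times $u$ in $[1,m]\cup(n-m,n]$. It is also local, and $\sum_jf(\hat B_j)=\sqrt nW-\Gamma$ w.o.p. Identity (3.6) below is the second cancellation.

**Lemma 3.3.** *W.o.p., $(\hat v,\hat\beta,\hat w)=(\sigma^2,\beta,w)+\tilde O(\rho_n^{1/2})$. Moreover,*
$$\mathbb E\hat v=\sigma^2+\tilde O(\rho_n),\qquad\mathbb E[\sqrt nW-\Gamma]=-\beta+\tilde O(\rho_n),\tag{3.5}$$
$$\mathbb E[(\hat v-\sigma^2)W]=n^{-1/2}(\kappa+2\sigma^2\beta)+\tilde O(\rho_n).\tag{3.6}$$

*Proof.* By Proposition 3.2(a), means may be computed with the true cuts. Far from time zero, the true block covering a given time has the length-biased block law, up to a negligible error, and the position within it is uniform. Hence the means of $\hat v,\hat\beta,\hat w$ are $\sigma^2,\beta,w$, up to $\tilde O(\rho_n)$.

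By Wald's identity, the sum over the complete true blocks and the block covering $n+1$ has mean zero, up to a negligible error. The latter block has mean $\beta$, again up to a negligible error. This proves (3.5).

For concentration, change one observation $X_i$ and denote the new cutting probabilities by $\hat r'_t$. We claim that always
$$\sum_t|\hat r_t-\hat r_t'|\le C.\tag{3.7}$$
At most six counts change, each by at most two. Apart from $t=i-1$ and $t=i$, a count that changes from $N$ to $N'$ affects at most $\min(N,N')$ times. At each of them it changes $\hat r_t$ by at most $|\log(N/N')|\le2/\min(N,N')$. This gives (3.7).

It follows that the conditional means of $\hat v,\hat\beta,\hat w$ given $X$ have bounded differences $\tilde O(n^{-1})$. Given $X$, the statistics themselves have such differences in the $U_t$. Two applications of (P2) prove the first assertion.

For (3.6), take $\theta=n^{-1/2}$ and let $\mathbb E_\theta$ refer to the tilted chain. With $\chi=R_\theta(X_1)/R_\theta(X_{n+1})$, Proposition 3.2(b) gives
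$$\mathbb E(\hat v-\sigma^2)+\mathbb E[(\hat v-\sigma^2)W]+\tilde O(n^{-1})=e^{-n\Lambda(\theta)}\mathbb E[(\hat v-\sigma^2)e^W]=\mathbb E_\theta[\chi(\hat v-\sigma^2)].$$
Each product $\chi f(X_t)\hat Z_t$ is local. Apply Proposition 3.2(a) to the tilted chain, and then (P1). The right side becomes
$$\mathbb E_\theta\chi\cdot\Big(\frac{\mathbb E_\theta Z^2}{\mathbb E_\theta\ell}-\sigma^2\Big)+\tilde O(\rho_n),$$
where $(Z,\ell)$ refers to the Nummelin blocks of $p_\theta$.

We have $\mathbb E_\theta\chi=1+O(\theta)$ and $\mathbb E_\theta(Z-\Lambda'(\theta)\ell)^2/\mathbb E_\theta\ell=\Lambda''(\theta)$. Also $\mathbb E_\theta Z\ell/\mathbb E_\theta\ell=\beta+\tilde O(\theta)$, because the stationary laws of a window of length $2m+1$, with its cuts, differ by $\tilde O(\theta)$ in total variation. By (2.2),
$$\frac{\mathbb E_\theta Z^2}{\mathbb E_\theta\ell}=\sigma^2+\theta(\kappa+2\sigma^2\beta)+\tilde O(\theta^2).$$
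Together with (3.5), this proves (3.6). ∎

## 4. Second-order accuracy of the ARBB

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
$$\Psi_n(x;\sigma,\beta,\kappa)=\Phi(x)+\frac{\varphi(x)}{\sqrt n}\Big\{\frac{\kappa}{6\sigma^3}(2x^2+1)+\frac\beta\sigma\Big\}.$$
This is the form of expansion found by Bertail and Clémençon (2004) for observed regeneration times.

We shall use Esseen's smoothing inequality (Feller, 1971, XVI.3). Let $F$ be a distribution function, and let $G$ be a function of bounded variation with the same limits at $\pm\infty$ and a bounded derivative. If $\hat F,\hat G$ are their Fourier–Stieltjes transforms, then
$$\sup|F-G|\le C\int_{-A}^A\frac{|\hat F(\tau)-\hat G(\tau)|}{|\tau|}\,d\tau+\frac{C\sup|G'|}A .$$

### 4.1. Main asymptotic results

**Theorem 4.1.** *Assume $\mathcal H_1$ and $\mathcal H_2$, and let $k=\lceil n^\gamma\rceil$ with $0<\gamma<1/2$. For every initial distribution,*
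$$\sup_x|\mathbb P(T_n\le x)-\Psi_n(x;\sigma,\beta,\kappa)|=\tilde O(k^{-2s}),\tag{4.1}$$
*and, with overwhelming probability,*
$$\sup_x|\mathbb P^*(T_n^*\le x)-\mathbb P(T_n\le x)|=\tilde O(k^{-2s}).\tag{4.2}$$
*In particular, the studentized ARBB is second-order correct whenever $s\gamma>1/4$. If $s=1$ and $\gamma>(1-\varepsilon)/2$, its error is $O(n^{-1+\varepsilon})$ almost surely.*

*Proof.* By monotonicity, it suffices to prove (4.1) for $|x|\le\log n$.

**Step 1: linearization.** By (P2), $W=\tilde O(1)$ w.o.p. Put
$$V=\hat v-\sigma^2-2\beta n^{-1/2}W,\qquad\Delta=-n^{-1/2}\Gamma-\frac x{2\sigma}V.$$
By Lemma 3.3, w.o.p. both $V$ and $\Delta$ are $\tilde O(\rho_n^{1/2})$, and
$$T_n=\frac{W-n^{-1/2}\Gamma}{\{\sigma^2+V+\tilde O(\rho_n)\}^{1/2}}.$$
Outside a negligible event, $\{T_n\le x\}$ therefore lies between two events of the form $\{W+\Delta\le\sigma x\pm\tilde O(\rho_n)\}$.

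**Step 2: low frequencies.** Let $|\tau|\le m^2$. Then
$$\mathbb Ee^{i\tau(W+\Delta)}=\mathbb Ee^{i\tau W}+i\tau\,\mathbb E[\Delta e^{i\tau W}]+\tilde O(\rho_n).$$
Write $e(\tau)=e^{-\sigma^2\tau^2/2}$. Lemma 2.1, Proposition 3.2(b) and Lemma 3.3 give
$$\begin{aligned}
\mathbb Ee^{i\tau W}&=e(\tau)\Big\{1+i\tau\,\mathbb EW+\frac{\kappa(i\tau)^3}{6\sqrt n}\Big\}+\tilde O(n^{-1}),\\
\mathbb E[\Gamma e^{i\tau W}]&=e(\tau)\,\mathbb E\Gamma+\tilde O(n^{-1/2}),\\
\mathbb E[(\hat v-\sigma^2)e^{i\tau W}]&=e(\tau)\,i\tau\,n^{-1/2}(\kappa+2\sigma^2\beta)+\tilde O(\rho_n),\\
\mathbb E[We^{i\tau W}]&=e(\tau)\,i\tau\sigma^2+\tilde O(n^{-1/2}).
\end{aligned}$$
The last line follows from Lemma 2.1 by Cauchy's formula. Using (3.5), we obtain $\mathbb Ee^{i\tau(W+\Delta)}=\psi_x(\tau)+\tilde O(\rho_n)$, where
$$\psi_x(\tau)=e^{-\sigma^2\tau^2/2}\Big[1+\frac1{\sqrt n}\Big\{-\beta i\tau-\frac{x\kappa}{2\sigma}(i\tau)^2+\frac\kappa6(i\tau)^3\Big\}\Big].\tag{4.3}$$
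This is the transform of a function $G_x$ with uniformly bounded derivative. Fourier inversion gives $G_x(\sigma x)=\Psi_n(x;\sigma,\beta,\kappa)$.

**Step 3: the influence of one observation.** Resample $X_j$, for some $j\in[n/4,3n/4]$, from its conditional law given the other observations. Keep $U$ fixed. Given both trajectories, the number of altered cuts is a sum of independent Bernoulli variables, with bounded mean by (3.7). So $V$ changes by $\tilde O(n^{-1})$ w.o.p.

Consider a time $t$ within distance $m$ of either end of the sample. With probability $O(k^{-1})$ its bin count changes, which moves $\hat r_t$ by $O(k/n)$ under (3.1). With probability $O(k^{-2})$ its cell count changes, which moves $\hat r_t$ by $O(k^2/n)$. Hence $\Gamma$ changes with probability $\tilde O(n^{-1})$.

The change in $\Delta$ is therefore $\tilde O(n^{-1})$ in $L^2$. It is also bounded by $\tilde O(n^{-1})$ outside an event of probability $\tilde O(n^{-1})$.

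**Step 4: intermediate frequencies.** Let $m^2\le|\tau|\le\sqrt n$. Choose a set $I$ of $\lceil m^2n/\tau^2\rceil$ even times in $[n/4,n/2]$. Let $\mathcal G$ be generated by $U$ and the observations outside $I$. Given $\mathcal G$, the $X_j$ with $j\in I$ are independent. By (P1) and (P3), $\mathbb E[e^{i\tau W}\mid\mathcal G]$ is negligible.

Apart from a constant, $\Delta$ is a linear combination of $O(n)$ local terms $\hat\eta$, each with $|D|=O(m)$. For one such term, let $K$ be the union of the bins visited by $X_D$. Condition on $\mathcal G$, on $X_D$, on which observations fall in $K$, and on the values of those observations. This determines $\hat\eta$, because all the counts that it uses concern bins in $K$.

W.o.p., at least $|I|/2$ of the observations in $I$ remain undetermined. They are conditionally independent, with densities bounded below outside $K$, and $|K|=\tilde O(k^{-1})$. By (P3), $\mathbb E[\hat\eta e^{i\tau W}\mid\mathcal G]$ is negligible in $L^1$. Hence so is $\mathbb E[\Delta e^{i\tau W}\mid\mathcal G]$.

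Now expand $\exp\{i\tau(\Delta-\mathbb E[\Delta\mid\mathcal G])\}$ to first order. The Efron–Stein inequality and Step 3 give, up to a negligible term,
$$\mathbb E\big|\mathbb E[e^{i\tau(W+\Delta)}\mid\mathcal G]\big|\le\tau^2\,\mathbb E\operatorname{Var}(\Delta\mid\mathcal G)\le\tau^2|I|\,\tilde O(n^{-2})=\tilde O(n^{-1}).\tag{4.4}$$

**Step 5: high frequencies and inversion.** Fix a set $I_0$ of $m$ even times in $(n/2,3n/4]$. Obtain $X'$ from $X$ by resampling $X_{I_0}$ conditionally on the rest, and let $\Delta'$ be $\Delta$ computed from $(X',U)$. By Step 3, $\Delta-\Delta'=\tilde O(n^{-1})$, both in $L^1$ and outside an event of probability $\tilde O(n^{-1})$. It thus suffices to study $W+\Delta'$.

For $|\tau|\le m^2$, its characteristic function is $\psi_x(\tau)+\tilde O(\rho_n)$ by Step 2.

For $m^2\le|\tau|\le\sqrt n$, its characteristic function is $\tilde O(n^{-1})$ by (4.4) applied to $X'$. Indeed, conditioning additionally on $X_{I_0}$ fixes $W(X)-W(X')$ and does not change the conditional law of $X'_I$.

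For $|\tau|\ge\sqrt n$, condition on $(X',U)$. This fixes $\Delta'$ and leaves the $X_j$ with $j\in I_0$ independent. By (P3), the characteristic function is negligible.

Apply Esseen's inequality with $A=n$. On $|\tau|\le n^{-1}$ we use the trivial bound $\tilde O(|\tau|)$ for the difference of the transforms. We obtain
$$\sup_y|\mathbb P(W+\Delta'\le y)-G_x(y)|=\tilde O(\rho_n).$$
With Step 1, this proves (4.1).

**Step 6: the bootstrap distribution.** We use the following proposition, which is proved in the Appendix.

**Proposition 4.2.** *Let $(Z_j,\ell_j)$ be i.i.d. pairs whose law may depend on $n$, with $\mathbb EZ=0$, $\ell\in\{1,\dots,m\}$ and $|Z|\le Cm$. Define $\sigma_*,\beta_*,\kappa_*$ from this law by (2.1). Suppose that $\sigma_*\ge c$, that $\mathbb P(\ell=1)\ge c$, and that*
$$|\mathbb E[e^{iuZ}\mid\ell=1]|\le1-c\qquad\text{for }1\le|u|\le n.$$
*Let $M=\max\{j:\ell_1+\dots+\ell_j\le n\}$, $\bar Z=\sum_{j\le M}Z_j/\sum_{j\le M}\ell_j$ and*
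$$T=\sum_{j\le M}Z_j\Big/\Big\{\sum_{j\le M}(Z_j-\bar Z\ell_j)^2\Big\}^{1/2}.$$
*Then $\sup_x|\mathbb P(T\le x)-\Psi_n(x;\sigma_*,\beta_*,\kappa_*)|=\tilde O(n^{-1})$, uniformly over such laws.*

Apply this to the empirical law of the pairs $(f(\hat B_j)-\hat\mu_nl(\hat B_j),\,l(\hat B_j))$, for which $T=T_n^*$. By Lemma 3.3, w.o.p.,
$$(\sigma_*,\beta_*,\kappa_*)=(\sigma,\beta,\kappa)+\tilde O(\rho_n^{1/2}).$$

To check the conditions on blocks of length one, let $\mathcal S$ be the set of $t\in[2,n]$ such that $t-1$ and $t$ are both sure cuts. Use (P3) for the expectations, and (P2) on a grid of values of $u$ with mesh $n^{-1}$. This shows that w.o.p.
$$\Big|\sum_{t\in\mathcal S}e^{iuf(X_t)}\Big|\le|\mathcal S|-cn\qquad\text{for all }1\le|u|\le n.$$
W.o.p. each $t\in\mathcal S$ forms a block of length one, and there are at most $n$ blocks. Both conditions follow.

Thus, w.o.p.,
$$\mathbb P^*(T_n^*\le x)=\Psi_n(x;\sigma,\beta,\kappa)+\tilde O(n^{-1/2}\rho_n^{1/2}+n^{-1})$$
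uniformly in $x$. The error is $\tilde O(\rho_n)$, which proves (4.2). The almost sure statement follows from the Borel–Cantelli lemma. ∎

**Corollary 4.3.** *Fix $\alpha\in(0,1)$, and let $q_n^*$ be the $\alpha$-quantile of $T_n^*$ under $\mathbb P^*$. Then*
$$\mathbb P\big(\mu(f)\ge\hat\mu_n-q_n^*\hat\sigma_n/\sqrt{\hat n}\big)=\alpha+\tilde O(k^{-2s}).$$

*Proof.* W.o.p., $q_n^*$ is within $\tilde O(\rho_n)$ of the solution of $\Psi_n(x;\sigma,\beta,\kappa)=\alpha$ near $\Phi^{-1}(\alpha)$. Apply (4.1). ∎

**Remark 4.1.** For $s=1$, the best number of bins for estimating $p$ is about $n^{1/4}$. At that choice the bound (4.2) is only $n^{-1/2}$, up to logarithms. It improves throughout the range $1/4<\gamma<1/2$, while the estimate of $p$ gets worse.

## 5. Bootstrapping with an independent pilot sample

Suppose now that the counts $N(a)$ and $N(a,a')$ come from an independent trajectory of the same length. The rest of Algorithm 3.1 is unchanged, and we take $\hat r_t=1$ on a cell that the pilot does not visit. Although this uses twice as much data, it destroys the first cancellation.

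In the stationary split chain, let $g^-(x)$ be the conditional mean, given $X_t=x$, of the sum of $f$ from the start of the current block up to time $t$. Let $g^+(x)$ be the corresponding mean from time $t$ to the end of the block. Both sums include $f(X_t)$. Put
$$b=-\frac{2\delta}{|S|^3}\iint_{S^2}\frac{g^-(x)\,g^+(y)}{p(x,y)}\,dx\,dy.$$

**Theorem 5.1.** *Assume $\mathcal H_1$ and $\mathcal H_2$ with $s=1$, and let $1/4<\gamma<1/2$. With an independent pilot sample, w.o.p. and uniformly in $x$,*
$$\mathbb P(T_n\le x)-\mathbb P^*(T_n^*\le x)=\frac{k^2}n\Big\{\frac b{2\sigma^2}\,x\varphi(x)+o(1)\Big\}.$$

*Proof.* Relations (3.1) and (3.2) still hold, the latter conditionally on both trajectories. Let $\epsilon_t$ and $\epsilon_t'$ be the relative errors of the pilot's cell count and bin count used at time $t$. Then, w.o.p.,
$$\hat r_t/\bar r_t=1+\epsilon_t'-\epsilon_t+\epsilon_t^2-\epsilon_t\epsilon_t'+\tilde O(k^3n^{-3/2}).$$
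Given $X$, these relative errors have means $\tilde O(n^{-1})$. Their second moments follow from (3.4), whose proof applies to the unconditioned pilot chain. Hence
$$\mathbb E[\hat r_t-\bar r_t\mid X]=\frac{\bar r_t}{\lambda_t}+O\Big(n^{-c}\frac{k^2}n\Big)=\frac{k^2}n\{h(X_t,X_{t+1})+O(n^{-c})\},$$
where
$$h(x,y)=\frac{\delta\,\mathbb I\{(x,y)\in S^2\}}{|S|^3\pi(x)p(x,y)^2}.$$

The terms of (3.2) with $|I|\ge2$ have expectation $O(n^{-c}k^2/n)$. For two distinct cells this follows from (3.4). Two given transitions share a cell with probability $O(k^{-2})$. For $|I|\ge3$ it follows from (3.1). The bias from Step 4 of Proposition 3.2 is $\tilde O(k^{-2})=o(k^2/n)$.

Given $X$ and cutting probabilities $r_u$, the mean of a summand of $\hat v$ is $\sum_jf(X_t)f(X_j)\prod_u(1-r_u)$, where $u$ runs over the transitions between $t$ and $j$. Differentiate in each $r_u$, and use stationarity and the Markov property. This gives
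$$\mathbb E\hat v=\sigma^2-\frac{2k^2}n\,\mathbb E_\mu[g^-(X_0)h(X_0,X_1)g^+(X_1)]+o\Big(\frac{k^2}n\Big)=\sigma^2+(b+o(1))\frac{k^2}n.$$

For concentration, clip each pilot count between one half and twice its stationary mean. W.o.p. this changes nothing. Given the pilot, $\hat v$ has bounded differences $\tilde O(n^{-1})$ in $(X,U)$. Changing one pilot observation moves the cutting rule by $O(k^2/n)$ on at most four cells, and by $O(k/n)$ on at most two rows of cells. So the conditional mean of $\hat v$ given the pilot also has bounded differences $\tilde O(n^{-1})$. By (P2), $\hat v=\mathbb E\hat v+\tilde O(n^{-1/2})$ w.o.p.

Since $\gamma>1/4$, it follows that w.o.p.
$$T_n=\frac{W+\tilde O(n^{-1/2})}{\{\sigma^2+(b+o(1))k^2/n\}^{1/2}}.$$
By Lemma 2.1, (P3) and Esseen's inequality, the distribution function of $W/\sigma$ is $\Phi+\tilde O(n^{-1/2})$. Therefore
$$\mathbb P(T_n\le x)=\Phi(x)+\frac{k^2}n\Big\{\frac b{2\sigma^2}x\varphi(x)+o(1)\Big\}.$$
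Finally, Proposition 4.2 applies as before, with $\sigma_*\to\sigma$ and $\beta_*,\kappa_*=\tilde O(1)$. It gives $\mathbb P^*(T_n^*\le x)=\Phi(x)+\tilde O(n^{-1/2})$ w.o.p. ∎

**Remark 5.1.** The constant $b$ is nonzero in simple examples. Take $S=[0,1]$, $f(x)=2x-1$, $p(x,y)=1+\frac12f(x)f(y)$ and $\delta<\frac12$. Then $g^-=g^+=\frac65f$. Since $\int f=0$ and $z/(1+z/2)<z$ for $0<|z|\le1$, we have $b>0$. With $\gamma=0.49$, the ARBB has error $\tilde O(n^{-0.98})$ when it reuses the data. With an independent pilot, its error has exact order $n^{-0.02}$.

## 6. Conclusion

The accuracy of the ARBB is not governed by the accuracy of the estimated transition density. A histogram fitted to the trajectory being cut may be very noisy, yet local expectations under the resulting split chain are correct up to the squared smoothing bias. This holds for the tilted chains too, and that is enough to recover the Edgeworth expansion of the atomic case. With the same histogram, sample splitting can turn a nearly i.i.d. rate into an arbitrarily slow polynomial rate.

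Our results concern Hölder functions of one-dimensional chains with a positive density on a compact state space. We have not treated unbounded state spaces or indicator functions, and we do not know whether the loss $n^\varepsilon$ can be removed.

## Appendix

*Proof of Proposition 4.2.* It suffices to consider $|x|\le\log n$. We have $n/m-1\le M\le n$ and $\sum_{j\le M}\ell_j=n+O(m)$. By Hoeffding's inequality and a union bound over $M$, the sum over $j\le M$ of a centred function of $(Z_j,\ell_j)$ bounded by $\tilde O(1)$ is $\tilde O(\sqrt n)$ w.o.p. Hence, w.o.p.,
$$\sum_{j\le M}(Z_j-\bar Z\ell_j)^2=n\sigma_*^2+\sum_{j\le M}(Z_j^2-\sigma_*^2\ell_j-2\beta_*Z_j)+\tilde O(1).$$
Define the centred variables
$$\xi_j=Z_j-\frac x{2\sigma_*\sqrt n}(Z_j^2-\sigma_*^2\ell_j-2\beta_*Z_j),$$
and put $Q=n^{-1/2}\sum_{j\le M}\xi_j$. Outside a negligible event, $\{T\le x\}$ lies between two events of the form $\{Q\le\sigma_*x\pm\tilde O(n^{-1})\}$.

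*Low frequencies.* Keep the law of $(\xi,\ell)$ fixed. By the renewal equation, $\mathbb E\exp(\theta\sum_{j\le M}\xi_j)$ is the coefficient of $z^n$ in
$$\frac{G(z)}{1-\mathbb E[z^\ell e^{\theta\xi}]},\qquad G(z)=\sum_{j\ge0}\mathbb P(\ell>j)z^j=\frac{1-\mathbb Ez^\ell}{1-z}.$$
For $|z|\le1$ we have $\operatorname{Re}(1-\mathbb Ez^\ell)\ge c\operatorname{Re}(1-z)\ge c|1-z|^2/2$. Also $G(1)\ge1$, and $|G'|\le Cm^2$ on $|z|\le1+1/m$. Together these give $|G|\ge cm^{-2}$ on $|z|\le1+m^{-5}$.

On the boundary of this disc, $|1-\mathbb Ez^\ell|\ge cm^{-7}$. By Rouché's theorem, for $|\theta|\le m^{-9}$ the denominator has exactly one zero $z(\theta)$ in the disc. This zero is analytic in $\theta$, and $z(0)=1$. For $|\theta|\le m^{-12}$, the Schwarz lemma gives $|z(\theta)-1|\le3m^{-3}$. On this smaller disc, the functions
$$L(\theta)=-\log z(\theta),\qquad a(\theta)=\frac{G(z(\theta))}{\mathbb E[\ell z(\theta)^\ell e^{\theta\xi}]}$$
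are analytic and bounded. By the residue theorem, the required coefficient is $a(\theta)e^{nL(\theta)}$ plus a negligible term.

Differentiate $\mathbb Ee^{\theta\xi-L(\theta)\ell}=1$ as in (2.2). We obtain $L'(0)=0$, $a(0)=1$ and
$$L''(0)=\sigma_*^2-\frac{x\kappa_*}{\sigma_*\sqrt n}+\tilde O(n^{-1}),\quad L'''(0)=\kappa_*+\tilde O(n^{-1/2}),\quad a'(0)=-\beta_*+\tilde O(n^{-1/2}).$$
Cauchy's estimates bound the Taylor remainders. So, for $\tau=\tilde O(1)$, the characteristic function of $Q$ equals (4.3) with starred parameters, up to $\tilde O(n^{-1})$.

*High frequencies.* Every characteristic function $\psi$ satisfies $1-|\psi(2u)|^2\le4(1-|\psi(u)|^2)$. The hypothesis therefore extends to
$$|\mathbb E[e^{iuZ}\mid\ell=1]|\le1-c\min(u^2,1)\qquad\text{for }|u|\le n.$$
Since $\xi=Z+\tilde O(n^{-1/2})$, the same bound holds for $\xi$, with $c/2$ in place of $c$, when $u=\tau/\sqrt n$ and $\log^An\le|\tau|\le n/\log^An$. Here $A$ is a sufficiently large constant.

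Given all the lengths, the $\xi_j$ are independent. W.o.p., at least $cn/m$ of the first $M$ lengths equal one. Hence $\mathbb Ee^{i\tau Q}$ is negligible on this range of $\tau$. Esseen's inequality with cutoff $n/\log^An$ completes the proof. ∎
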